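# How accurate is the chi-squared-mixture limit of the HSIC independence test? A threshold at rank four

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence tests based on the Hilbert–Schmidt Independence Criterion (HSIC) are often calibrated through their null limit, a chi-squared-type mixture. We study the accuracy of this limit for fixed marginal distributions and fixed bounded, continuous, characteristic kernels. Let $D$ be the number of nonzero terms in the mixture. The Kolmogorov error is $O(n^{-1/2})$, $O(n^{-3/4})$ and $O(n^{-1}\log n)$ for $D=1,2,3$. For $4\le D\le\infty$ it is $O(n^{-1})$, and a one-term Edgeworth expansion holds without Cramér's condition, even for categorical data. Examples with Gaussian kernels show that no uniformly smooth approximation improves the first two orders, or attains $O(n^{-1})$ when $D=3$. Thus the rate $n^{-1}$ is guaranteed exactly when $D\ge4$. These rates depend on the kernels being centered empirically. With population centering, the rate $n^{-1}$ can fail at $D=4$, and the expansion can fail at every finite $D\ge4$.

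## 1. Introduction

Kernel tests of independence are applied to categorical, multivariate and functional data. To avoid the cost of permutation, critical values are often taken from the null limit of the statistic, or from an approximation to that limit. It is then important to know how far the finite-sample null distribution is from the limit, and whether a correction can reduce the distance.

Formally, let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(x,y)$ of random elements of separable metric spaces. The null hypothesis is
$$H_0:\ P_{xy}=P_xP_y .$$
Gretton et al. (2007) tested it with the empirical HSIC. Zhang and Zhu (2023) modified the centering of the kernels and calibrated the resulting statistic by the three-cumulant method of Zhang (2005). They obtain its null limit by replacing the estimated centered kernels with their population versions, with a remainder of order $n^{-1/2}$. They close by asking for better level accuracy.

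After this replacement, the statistic is the squared norm of a normalized i.i.d. sum in some dimension $D$. For such quadratic forms, Esseen (1945) proved the rate $n^{-D/(D+1)}$. Bentkus and Götze (1997) proved $O(n^{-1})$ for $D\ge9$, and Götze and Zaitsev (2014) reached the optimal range $D\ge5$. The latter authors point out that the precise rate for $D=2$ would settle the Gauss circle problem, where the known lower bounds correspond to $n^{-3/4}(\log n)^{\delta}$ with $\delta>0$. The same lattice point problems govern goodness-of-fit statistics (Yarnold, 1972).

For degenerate U-statistics, Bentkus and Götze (1999) obtained $O(n^{-1})$ approximations when enough eigenvalues are nonzero. Under only a third moment, the sharp rate at rank $r$ is $n^{-\min(r,3)/6}$ (arXiv:2612.30656). Slower rates occur when the distribution varies with $n$ (Huang and Orbanz, 2024).

In this paper we show that the empirically centered statistic obeys better bounds than the quadratic form used to analyze it. First, we bound the error under every fixed null distribution, obtaining $O(n^{-3/4})$ without a logarithm at $D=2$, and $O(n^{-1})$ already at $D=4$. Second, for $D\ge4$ we prove an Edgeworth expansion with no smoothness or non-lattice assumption. Third, we give lower bounds that match for every $D\ne3$ and exclude $O(n^{-1})$ at $D=3$. Finally, we find the exact order of the level error of the Zhang–Zhu test for balanced $2\times3$ tables.

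Section 2 states the main results, and Section 3 gives two applications. Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2. Main results

### 2.1 Test statistic

We assume the following throughout.

**Condition A.** The hypothesis $H_0$ holds, and neither marginal is a point mass. The reproducing kernels $K$ and $L$ are bounded, continuous and characteristic. The kernels and marginals do not depend on $n$.

Constants may depend on the kernels and marginals.

Let $\phi,\psi$ be the feature maps of $K,L$, and put $u=\phi(x)-\mathrm E\phi(x)$ and $v=\psi(y)-\mathrm E\psi(y)$. Let $\lambda_1,\dots,\lambda_a$ and $\rho_1,\dots,\rho_b$ be the positive eigenvalues of their covariance operators, where $a,b\le\infty$. Set
$$D=ab,\qquad M_\ell=\sum_r\lambda_r^\ell,\qquad N_\ell=\sum_s\rho_s^\ell .$$
A characteristic kernel maps distinct points to affinely independent vectors. Hence the supports of $P_x$ and $P_y$ have $a+1$ and $b+1$ points. By symmetry we take $a\le b$. The cases $D=1,2,3$ are then exactly the $2\times2$, $2\times3$ and $2\times4$ tables.

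Write $r_i=(n-1)^{-1}\sum_{j\ne i}K(x_i,x_j)$, and let a bar denote a sample average. Define
$$\tilde K^*_{ij}=K(x_i,x_j)-r_i-r_j+\bar r,$$
and define $\tilde L^*$ in the same way. The statistics of Zhang and Zhu (2023) and Gretton et al. (2007) are, respectively,
$$T_n=n^{-1}\operatorname{tr}(\tilde K^*\tilde L^*),\qquad T_{n,G}=\|S_n\|^2,\quad\text{where } S_n=n^{-1/2}\sum_{i=1}^n(u_i-\bar u)\otimes v_i .$$

**Lemma 1.** *Under Condition A, $T_n=T_{n,G}+R_n/n$, where $|R_n|\le C$ and*
$$P(|R_n-M_1N_1|>n^{-1/4})\le2e^{-c\sqrt n}.$$

### 2.2 Asymptotic null distribution

Both statistics converge in law to $\tilde T=\sum_{r,s}\lambda_r\rho_s\chi^2_{1,rs}$, where the chi-squared variables are independent. Let $F_n$, $F_n^0$ and $F$ be the distribution functions of $T_n$, $T_{n,G}$ and $\tilde T$. Put
$$\Delta_n=\sup_z|F_n(z)-F(z)|.$$

**Theorem 1.** *Under Condition A,*
$$\Delta_n=\begin{cases}O(n^{-1/2}),&D=1,\\ O(n^{-3/4}),&D=2,\\ O(n^{-1}\log n),&D=3.\end{cases}$$

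**Theorem 2.** *Under Condition A, let $4\le D\le\infty$. There are a bounded continuous function $G$ and a number $\gamma>0$, both independent of $n$, such that*
$$\sup_z\left|F_n(z)-F(z)-n^{-1}G(z)\right|=O(n^{-1-\gamma}).$$
*In particular, $n\Delta_n\to\|G\|_\infty$.*

**Remark 1.** Both theorems also hold for $T_{n,G}$, with a different $G$. The mechanism is that $S_n$ differs from an i.i.d. sum by $\sqrt n\,\bar u\otimes\bar v$. This term has the same order, $n^{-1/2}$, as the lattice spacing of categorical data, and it smooths the lattice. Decrouez and Hall (2013) studied a related smoothing effect for sums of lattice means, where it depends on the ratio of the lattice spans. Theorem 2 needs no arithmetic condition.

### 2.3 Lower bounds

The *balanced model of rank $D$* has $x$ uniform on the standard basis of $\mathbb R^2$ and, independently, $y$ uniform on the standard basis of $\mathbb R^{D+1}$. Both kernels are Gaussian, with any fixed widths. In this model $\tilde T$ has the law of $\lambda\chi_D^2$ for some $\lambda>0$.

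**Theorem 3.** *Consider the balanced model. Let $Q_n$ be any deterministic functions whose first two derivatives are bounded on $[1/2,5]$, uniformly in $n$. Put $\mathcal E_n=\sup_{1/2\le z\le5}|F_n(z)-Q_n(z)|$. There is $c>0$ such that:*

1. *if $D=1$ or $2$, then $\mathcal E_n\ge cn^{-(D+1)/4}$ for all large even $n$;*
2. *if $D=3$, then $\mathcal E_n\ge cn^{-1}\log\log n$ for infinitely many $n$.*

**Theorem 4.** *Under Condition A with $D\ge4$, the limit $\|G\|_\infty$ is positive whenever*
$$\mathrm E\|u\|^4\,\mathrm E\|v\|^4\ne M_1^2N_1^2+6M_2N_2. \tag{1}$$
*Any model satisfying Condition A can be made to satisfy (1) by changing $P_x$ while keeping its support.*

**Remark 2.** Taking $Q_n=F$ shows that $\Delta_n=O(n^{-1})$ holds for all models of rank $D$ if and only if $D\ge4$. Theorem 3 also covers smooth Edgeworth series of any fixed length, and chi-squared approximations fitted to the exact cumulants of $T_n$.

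## 3. Applications

### 3.1 The three-cumulant test

Let $\hat M_1,\hat M_2,\hat M_3$ be the averages of $\tilde K^*_{ii}$, $(\tilde K^*_{ij})^2$ and $\tilde K^*_{ij}\tilde K^*_{jk}\tilde K^*_{ki}$ over distinct indices. Define $\hat N_\ell$ likewise, and put $\hat c_\ell=\hat M_\ell\hat N_\ell$. The Zhang–Zhu $p$-value $\hat p$ is the upper tail probability at $T_n$ of $\hat\beta_0+\hat\beta_1\chi^2_{\hat d}$, where
$$\hat\beta_0=\hat c_1-\hat c_2^2/\hat c_3,\qquad\hat\beta_1=\hat c_3/\hat c_2,\qquad\hat d=\hat c_2^3/\hat c_3^2 .$$
Define $\hat p$ arbitrarily if these parameters are inadmissible. The balanced model is favorable to this method, since the fitted family contains the limit law.

**Theorem 5.** *In the balanced model of rank two, for all large even $n$,*
$$cn^{-3/4}\le\sup_{0<\alpha<1}|P(\hat p\le\alpha)-\alpha|\le Cn^{-3/4}.$$

### 3.2 Comparison with population centering

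Let $\tilde T_n=n^{-1}\|\sum_iu_i\otimes v_i\|^2$ be the statistic built from the population-centered kernels.

**Theorem 6.** *For every $4\le D<\infty$, there is a model of rank $D$ satisfying Condition A in which $\tilde T_n$ has an atom of mass at least $c/n$ for all large $n$. For $D=4$, the mass is at least $cn^{-1}\log\log n$.*

Thus Theorem 2 is false for $\tilde T_n$. In the rank-four example, knowing the true centering multiplies the Kolmogorov error by a factor tending to infinity.

## 4. Concluding remarks

Under Condition A, the null limit of HSIC is accurate to order $n^{-1}$, with a valid Edgeworth correction, except possibly for $2\times2$, $2\times3$ and $2\times4$ tables. Each exception does occur. The worst order of the error is determined for every $D\ne3$. For $D=3$, a gap remains between $n^{-1}\log\log n$ and $n^{-1}\log n$.

The constants are not uniform over distributions. We make no claim about dimensions growing with $n$, data-dependent kernel widths, or the U-statistic version of HSIC.

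## Appendix

Positive constants $c,C$ may change from line to line. Write $\mathrm e(z)=e^{2\pi iz}$ and $\hat\varphi(\omega)=\int\varphi(s)\mathrm e(-\omega\cdot s)\,ds$.

### Proof of Lemma 1

Let $\mathbf P=I-n^{-1}\mathbf 1\mathbf 1^\top$, and let $\mathbf K,\mathbf L$ be the Gram matrices. Then $\mathbf P\tilde K^*\mathbf P=\mathbf{PKP}$. The $i$th row sum of $\tilde K^*$ is $d_i=K(x_i,x_i)-r_i$, so
$$\tilde K^*_{ij}=(\mathbf{PKP})_{ij}+(d_i+d_j-\bar d)/n. \tag{A.1}$$
Let $d_i'$ be the corresponding quantity for $L$. Since $T_{n,G}=n^{-1}\operatorname{tr}(\mathbf{PKPL})$, multiplying out gives
$$R_n=\frac2n\sum_id_id_i'-\bar d\,\bar d'.$$
This is bounded, and it has mean $M_1N_1$ under $H_0$. Changing one observation changes it by $O(1/n)$, so McDiarmid's inequality applies. ∎

### A lattice estimate

Suppose $D<\infty$, and label the support points $0,\dots,a$ and $0,\dots,b$. Omitting the label $0$, let $Z\in\mathbb Z^{a\times b}$ be the cell counts, $A\in\mathbb Z^a$ and $B\in\mathbb Z^b$ the marginal counts, and $p,q$ the marginal probabilities. The map
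$$\Lambda m=\sum_{i,j\ge1}m_{ij}\{\phi(i)-\phi(0)\}\otimes\{\psi(j)-\psi(0)\}$$
is injective. Identify its range isometrically with $\mathbb R^D$. Then $S_n=S$, where
$$S=\frac{\Lambda(Z-AB^\top/n)}{\sqrt n}.$$
Also put $U=(A-np)/\sqrt n$ and $V=(B-nq)/\sqrt n$, and write $\xi^*=\Lambda^{-\top}\xi$ for $\xi\in\mathbb Z^{a\times b}$.

Call a function *regular* if it is a polynomial times a nondegenerate centered Gaussian density. For regular $g_1,g_2$, define
$$\nu(\varphi)=|\det\Lambda|\,n^{-(D+a+b)/2}\sum_{Z,A,B}g_1(U)g_2(V)\varphi(S),$$
where the sum runs over all integer points.

Let $1_r$ be the indicator of $\{|s|\le r\}$. Fix a smooth radial probability density $\eta$, supported in the unit ball, with $\hat\eta\ge0$. Put $\eta_\epsilon(s)=\epsilon^{-D}\eta(s/\epsilon)$. Let $\delta_n$ be the rate in Theorem 1 if $D\le3$. Otherwise let $\delta_n=n^{-1-\gamma}$ with $\gamma=1/(20D)$.

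**Lemma 2.** *For regular $f,g_1,g_2$,*
$$\sup_{r\ge0}\Big|\nu(f1_r)-\int g_1\int g_2\int f1_r\Big|=O(\delta_n).$$

*Proof.* **Step 1: fixed row totals.** We use the classical smoothing and Poisson summation method for lattice points. Put
$$\nu_A(\varphi)=|\det\Lambda|\,n^{-(D+b)/2}\sum_{Z,B}g_2(V)\varphi(S).$$
For Schwartz $\varphi$, Poisson summation in $Z$ gives
$$\nu_A(\varphi)=\sum_\xi\hat\varphi(\sqrt n\,\xi^*)w_A(\xi),\qquad w_A(\xi)=n^{-b/2}\sum_Bg_2(V)\,\mathrm e(-A^\top\xi B/n). \tag{A.2}$$
Poisson summation in $B$ gives $w_A(0)=\int g_2+O(e^{-cn})$ and
$$|w_A(\xi)|\le C\prod_{j=1}^b\vartheta(A\cdot\xi_j),\qquad\vartheta(k)=\exp\{-cn\operatorname{dist}(k/n,\mathbb Z)^2\},$$
where $\xi_j$ is the $j$th column of $\xi$.

We also have
$$\sup_r|\widehat{f1_r}(\omega)|\le C(1+|\omega|)^{-(D+1)/2}. \tag{A.3}$$
Indeed, the Bessel formula $\hat1_r(\omega)=(r/|\omega|)^{D/2}J_{D/2}(2\pi r|\omega|)$ gives this bound for $\hat1_r$, with an extra factor $(1+r)^D$. Split $f$ smoothly into pieces $f_j$ supported in $||s|-j|\le1$. Then $f_j1_r$ is $f_j$ or $0$ unless $|r-j|\le1$, in which case we use $\widehat{f_j1_r}=\hat f_j*\hat1_r$. The Schwartz seminorms of $f_j$ decay faster than any power of $j$, so summing gives (A.3).

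For $1\le H\le n$, put $\epsilon=1/(H\sqrt n)$ and
$$\varphi_1(s)=e^{-c|s|^2}\big(\epsilon+1\{||s|-r|\le2\epsilon\}\big).$$
For small $c$, we have $|f1_r-(f1_r)*\eta_\epsilon|\le C\varphi_1*\eta_\epsilon$. Moreover $\int\varphi_1\le C\epsilon$, and $\hat\varphi_1$ obeys the bound in (A.3). Apply (A.2) to $(f1_r)*\eta_\epsilon$, and then to $\varphi_1*\eta_\epsilon$ with a Gaussian majorant of $|g_2|$. For $E_A=\sup_r|\nu_A(f1_r)-\int g_2\int f1_r|$, this yields
$$E_A\le\frac C{H\sqrt n}+C\sum_{\xi\ne0}\frac{\prod_j\vartheta(A\cdot\xi_j)}{(\sqrt n|\xi|)^{(D+1)/2}(1+|\xi|/H)^{3D}}. \tag{A.4}$$

**Step 2: averaging over the row totals.** Write $\langle X_A\rangle=n^{-a/2}\sum_Ae^{-c|U|^2}X_A$, with $c$ so small that $|g_1|\le Ce^{-c|U|^2}$. Since $n^{-a/2}\sum_Ag_1(U)=\int g_1+O(e^{-cn})$, it suffices to bound $\langle E_A\rangle$. We claim that
$$\langle\vartheta(A\cdot m)\rangle\le C(|m|^{-1}+|m|/n),\qquad0\ne m\in\mathbb Z^a. \tag{A.5}$$

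Let $k=|m_i|$ be the largest absolute coordinate of $m$. We may assume $k\le n$. Fix the other coordinates of $A$, and divide the values of $A_i$ into blocks of $\ell=\lfloor\min(\sqrt n,n/k)\rfloor$ consecutive integers. Within a block, the numbers $A\cdot m/n$ are $k/n$-separated modulo one, so $\vartheta$ sums to at most $C(1+\sqrt n/k)$. The block maxima of $n^{-1/2}e^{-cU_i^2}$ sum to at most $C/\ell$. Multiplying these bounds proves (A.5).

Take $H=\sqrt n$ in (A.4). Apply (A.5) to the largest column of $\xi$, and bound the other factors by one. Then
$$\langle E_A\rangle\le\frac Cn+Cn^{-(D+1)/4}\sum_{\xi\ne0}|\xi|^{-(D+3)/2}(1+|\xi|/\sqrt n)^{2-3D}.$$
The sum is $O(1)$ for $D\le2$ and $O(\log n)$ for $D=3$. This proves those cases.

**Step 3: the case $D\ge4$.** Now $b\ge2$. Using $\vartheta\le1$ and $H=n^{(D-1)/(2D+2)}$ in (A.4) gives, for every $A$,
$$E_A\le Cn^{-D/(D+1)}\le Cn^{-4/5}. \tag{A.6}$$

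Next take $H=n^{1/2+2\gamma}$. By (A.5), the terms of (A.4) with $|\xi|\le n^{1/2-2\gamma}$ have total average $O(n^{-1-\gamma(D-3)})$. The remaining terms sum to at most
$$X_A=Cn^{-1/2+(3D+1)\gamma}\Theta_A^b,\qquad\Theta_A=H^{-a}\sum_{m\in\mathbb Z^a}(1+|m|/H)^{-a-2}\vartheta(A\cdot m).$$
Here $\Theta_A\le C$, and (A.5) gives
$$\langle\Theta_A\rangle\le C(H^{-1}\log H+H/n)\le Cn^{-1/2+2\gamma}.$$
By (A.6), we may replace $X_A$ in the bound for $E_A$ by $C\min(n^{-4/5},X_A)$. Since $b\ge2$,
$$\langle\min(n^{-4/5},X_A)\rangle\le n^{-2/5}\langle X_A^{1/2}\rangle\le Cn^{-23/20+(3D+5)\gamma/2}\le Cn^{-1-\gamma}.\qquad∎$$

### A multiplicative inequality

The next lemma adapts the multiplicative inequality of Bentkus and Götze (1997), which builds on the symmetrization of Götze (1979), to two different quadratic forms. For a real symmetric matrix $\Gamma$ and a vector $\epsilon$ of independent uniform signs, put
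$$\Psi(\Gamma)=\sup_\beta\big|\mathrm E\exp\{i(\epsilon^\top\Gamma\epsilon+\beta^\top\epsilon)\}\big|,$$
where $\beta$ ranges over real vectors.

**Lemma 3.** *Let $\mathbf G$ be a fixed positive definite $s\times s$ matrix with least eigenvalue $\sigma$. Let $I_1,\dots,I_s,J_1,\dots,J_s$ be disjoint index sets, each of size at least $c_0n$. Suppose that $\theta\ne0$ and that $y_{ij}=(\Gamma-\Gamma')_{ij}/\theta$ satisfies*
$$|y_{ij}-\mathbf G_{rr'}|\le\sigma/(2s)\qquad(i\in I_r,\ j\in J_{r'}).$$
*Then $\Psi(\Gamma)\Psi(\Gamma')\le C\{|\theta|+(n|\theta|)^{-1}\}^{s/4}$, where $C$ depends only on $\mathbf G$ and $c_0$.*

*Proof.* Since $\Psi\le1$, we may assume that $|\theta|$ is small and $n|\theta|$ is large. Write the product of the two expectations using independent sign vectors $\epsilon,\epsilon'$, and condition on $I=\{i:\epsilon_i=\epsilon_i'\}$. The $\epsilon_i$ remain independent uniform signs. The total phase is a function of the signs in $I$, plus a function of those outside $I$, plus
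$$2\theta\sum_{i\in I,\,j\notin I}y_{ij}\epsilon_i\epsilon_j .$$

Except with probability $Ce^{-cn}$, all the sets $I_r'=I_r\cap I$ and $J_r\setminus I$ have size at least $c_0n/3$. Form $J'$ by choosing $\ell=\lfloor c_1/|\theta|\rfloor$ indices from each $J_r\setminus I$. Condition on the signs outside $J'\cup\bigcup_rI_r'$. By Cauchy–Schwarz, the squared modulus of the conditional expectation is at most
$$\mathrm E\prod_r\prod_{i\in I_r'}\Big|\cos\Big(2\theta\sum_{j\in J'}y_{ij}\zeta_j\Big)\Big|, \tag{A.7}$$
where the $\zeta_j$ are independent differences of two independent signs.

For small $c_1$, every argument of the cosine lies in $[-1,1]$, where $\cos z\le e^{-z^2/2}$. By Jensen's inequality, (A.7) is at most $\mathrm E\exp(-cn\theta^2|Y|^2)$. Here $Y=\sum_{j\in J'}\zeta_j\bar y_j$, and the $r$th coordinate of $\bar y_j\in\mathbb R^s$ is the average of $y_{ij}$ over $i\in I_r'$.

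Choosing one $\bar y_j$ from each class gives a matrix within $\sigma/2$ of $\mathbf G$ in operator norm. Hence $\sum_j(\bar y_j\cdot\omega)^2\ge\ell\sigma^2|\omega|^2/4$. On a fixed ball about the origin, it follows that
$$\mathrm Ee^{i\omega\cdot Y}=\prod_j\cos^2(\bar y_j\cdot\omega)\le e^{-c\ell|\omega|^2}.$$
Esseen's (1968) concentration inequality bounds the probability of any unit cube by a constant times the integral of $|\mathrm Ee^{i\omega\cdot Y}|$ over that ball. That probability is therefore at most $C\ell^{-s/2}$. Summing over unit cubes bounds (A.7) by
$$C\ell^{-s/2}\{1+(n\theta^2)^{-1/2}\}^s\le C\{|\theta|+(n|\theta|)^{-1}\}^{s/2}.$$
Take square roots. The exceptional probability is absorbed because $|\theta|+(n|\theta|)^{-1}\ge2n^{-1/2}$. ∎

### Proof of Theorems 1 and 2

**Step 1: reduction to $T_{n,G}$.** By Lemma 1,
$$F_n^0(z-C/n)\le F_n(z)\le F_n^0(z+C/n). \tag{A.8}$$
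The function $F$ is Hölder of order $1/2$ for $D=1$ and Lipschitz for $D\ge2$. So it suffices to prove Theorem 1 for $F_n^0$.

For $D\ge4$, we shall show that
$$\|F_n^0-F-G_0/n\|_\infty=O(n^{-1-\gamma}) \tag{A.9}$$
for a bounded Lipschitz $G_0$ and some $\gamma\le1/4$. The characteristic function of $F$ is $O(|t|^{-2})$, so $F'$ is bounded and Hölder of order $1/2$. The concentration bound in Lemma 1 then turns (A.9) into Theorem 2, with $G=G_0-M_1N_1F'$.

**Step 2: finite $D$.** Put $W=n^{-1/2}\sum_iu_i\otimes v_i$, so that $W=S+n^{-1/2}\Lambda(UV^\top)$. The vectors $W,U,V$ are uncorrelated. Let $h,h_1,h_2$ be the centered Gaussian densities with their respective covariances.

The vector $(Z,A,B)$ is a sum of bounded i.i.d. vectors whose values include zero and generate $\mathbb Z^{D+a+b}$. The local Edgeworth expansion for lattice vectors (Bhattacharya and Ranga Rao, 1976, Theorem 22.1) states that its probability mass function equals
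$$|\det\Lambda|\,n^{-(D+a+b)/2}h(W)h_1(U)h_2(V)\{1+n^{-1/2}P_1+n^{-1}P_2\} \tag{A.10}$$
up to $O(n^{-3/2})$ in $\ell^1$. Here $P_1,P_2$ are fixed polynomials in $(W,U,V)$, and $P_1$ is odd.

Substitute $W=S+n^{-1/2}\Lambda(UV^\top)$ and use Taylor's formula on $|S|,|U|,|V|\le\log n$. The complementary region contributes less than any power of $1/n$. Thus (A.10) holds with $S$ in place of $W$, with new polynomials and $\ell^1$ error $O(n^{-5/4})$. The new $P_1$ is still odd, since it gains only a term trilinear in $(S,U,V)$.

Apply Lemma 2 to each monomial. The integral of $P_1hh_1h_2$ over $\{|S|^2\le z\}$ vanishes by symmetry. Hence, uniformly in $z$,
$$F_n^0(z)=F(z)+\frac1n\int_{|S|^2\le z}P_2\,hh_1h_2+O(\delta_n).$$
The integral is bounded, and it is Lipschitz in $z$ when $D\ge2$. This proves Theorem 1, and (A.9) for finite $D$. For later use, the same argument with $g_1=h_1$ and $g_2=h_2$ gives
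$$F_n^0(z)=\nu(h1_{\sqrt z})+O(n^{-1}),\qquad z\ge0. \tag{A.11}$$

**Step 3: infinite $D$, low frequencies.** Now $b=\infty$. Take $\gamma=1/30$, and let $f_n,f$ be the characteristic functions of $F_n^0,F$. Let $X=(u\otimes v,u,v)$, and let $Y=(Y_1,Y_2,Y_3)$ be centered Gaussian with the same covariance. Its three blocks are independent. Put
$$\Phi_\varepsilon(y)=\exp(it\|y_1-\varepsilon y_2\otimes y_3\|^2).$$
Define the commuting operators $\mathcal P\Phi=\mathrm E\Phi(\cdot+X/\sqrt n)$ and $\mathcal Q\Phi=\mathrm E\Phi(\cdot+Y/\sqrt n)$. Then $f_n(t)=\mathcal P^n\Phi_{1/\sqrt n}(0)$, and
$$\mathcal P^n=\sum_{j=0}^2\binom nj\mathcal Q^{n-j}(\mathcal P-\mathcal Q)^j+\sum_{j=0}^{n-3}\binom{n-1-j}2\mathcal P^j\mathcal Q^{n-3-j}(\mathcal P-\mathcal Q)^3 .$$
Taylor's formula gives $\mathcal Q=1+O(n^{-1})$ and
$$\mathcal P-\mathcal Q=n^{-3/2}\mathcal K_3+n^{-2}\mathcal K_4+O(n^{-5/2}),$$
where $j!\,\mathcal K_j\Phi=\mathrm E\Phi^{(j)}[X,\dots,X]-\mathrm E\Phi^{(j)}[Y,\dots,Y]$.

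Insert these expansions in the first sum, use $(\mathcal P-\mathcal Q)^3=O(n^{-9/2})$ in the second, and expand in $\varepsilon$. All remainders involve derivatives of $\Phi$ of orders one to nine. These are bounded by $C|t|(1+|t|)^8(1+\|y\|)^C$, and they are averaged over vectors with uniformly bounded moments.

Since $\Phi_\varepsilon(-y)=\Phi_{-\varepsilon}(y)$, the functions $\partial_\varepsilon\Phi_0$ and $\mathcal K_3\Phi_0$ are odd. The term of order $n^{-1/2}$ therefore vanishes, and
$$|f_n(t)-f(t)-g(t)/n|\le Cn^{-3/2}|t|(1+|t|)^8, \tag{A.12}$$
where
$$g(t)=\mathrm E\big[(\tfrac12\partial_\varepsilon^2+\mathcal K_3\partial_\varepsilon+\mathcal K_4+\tfrac12\mathcal K_3^2)\Phi_0\big](Y)=\sum_{j=1}^6t^j\,\mathrm E\big[\pi_j(Y)e^{it\|Y_1\|^2}\big]$$
for fixed polynomials $\pi_j$.

For a standard normal variable $N$ and $\lambda>0$, we have $\mathrm E[N^ke^{it\lambda N^2}]=O(|t|^{-1/2})$. Integrating over arbitrarily many principal components of $Y_1$ shows that $f(t)$, $g(t)/t$ and all their derivatives decay faster than any power. So $g$ is the Fourier–Stieltjes transform of a Schwartz function $G_0$.

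Apply Esseen's (1945) smoothing inequality with cutoff $n^{1+\gamma}$. By (A.12), the frequencies $|t|\le n^\gamma$ contribute $O(n^{-6/5})$. To obtain (A.9), it remains to prove
$$\int_{n^\gamma}^{n^{1+\gamma}}|f_n(t)|\,\frac{dt}t=O(n^{-1-\gamma}). \tag{A.13}$$

**Step 4: infinite $D$, high frequencies.** We compare both different frequencies and different values of $\bar u$. The values of $\bar u$ are arranged along a chain, in the spirit of Erdős's (1945) Littlewood–Offord argument.

Generate the sample using independent uniform signs $\epsilon_i$. For $i\le n/2$, let $\epsilon_i$ select $v_i$ from two independent copies $v_i^\pm$, and put $w_i=(v_i^+-v_i^-)/2$. For $i>n/2$, let $\epsilon_i$ select $u_i$ from two independent copies $u_i^\pm$.

Fix distinct support points $z_0,z_1$ of $u$. With $s=600$, fix linearly independent support points $e_1,\dots,e_s$ of $w_1$, and let $\mathbf G$ be their Gram matrix. For a small fixed $\delta>0$, define
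$$\mathcal I_{\iota r}=\{i\le n/2:\|u_i-z_\iota\|<\delta,\ \|w_i-e_r\|<\delta\},$$
$$\mathcal J=\{i>n/2:\|u_i^--z_0\|<\delta,\ \|u_i^+-z_1\|<\delta\}.$$
These sets are disjoint. Except with probability $Ce^{-cn}$, each has size at least $cn$, and we work on this event.

Generate the signs in $\mathcal J$ by ordering $\mathcal J$ at random and making its first $k$ signs positive, where $k\sim\mathrm{Bin}(|\mathcal J|,1/2)$. Condition on everything except $k$ and $(\epsilon_i)_{i\le n/2}$. Each value of $k$ has probability at most $Cn^{-1/2}$. The corresponding sample means $\bar u_k$ satisfy
$$\Big\|\bar u_k-\bar u_l-\frac{k-l}n(z_1-z_0)\Big\|\le2\delta\,\frac{|k-l|}n. \tag{A.14}$$
Given $k$, the phase $t\|S_n\|^2$ is a quadratic polynomial in the remaining signs, with matrix
$$\Gamma(t,k)_{ij}=(t/n)\langle u_i-\bar u_k,u_j-\bar u_k\rangle\langle w_i,w_j\rangle .$$
The conditional characteristic function thus has modulus at most $\Psi(t,k):=\Psi(\Gamma(t,k))$.

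For $t,t'\ge0$, put $\tau=|t-t'|+t'|k-l|/n$. The matrix $\Gamma(t,k)-\Gamma(t',l)$ has entries $\kappa(u_i,u_j)\langle w_i,w_j\rangle/n$, where
$$\kappa(z,z')=(t-t')\langle z-\bar u_k,z'-\bar u_k\rangle+t'\langle\bar u_l-\bar u_k,\ z+z'-\bar u_k-\bar u_l\rangle .$$
On the support of $u$, both $|\kappa|$ and its Lipschitz constant are at most $C\tau$. With $\kappa_{\iota\iota'}=\kappa(z_\iota,z_{\iota'})$, we have
$$\kappa_{11}-2\kappa_{01}+\kappa_{00}=(t-t')\|z_1-z_0\|^2,$$
$$\kappa_{11}-\kappa_{00}=2t'\langle\bar u_l-\bar u_k,z_1-z_0\rangle+O(|t-t'|).$$
By (A.14), some $|\kappa_{\iota\iota'}|$ is therefore at least $c\tau$. These constants do not depend on $\delta\le\|z_1-z_0\|/4$.

For sufficiently small $\delta$, Lemma 3 now applies with $\theta=\kappa_{\iota\iota'}/n$. We take $I_r$ to be the first half of $\mathcal I_{\iota r}$, and $J_r$ the second half of $\mathcal I_{\iota'r}$. Since $s\gamma/4=5$,
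$$\Psi(t,k)\Psi(t',l)\le Cn^{-5}\quad\text{whenever }n^\gamma\le\tau\le n^{1-\gamma}. \tag{A.15}$$
Taking $t'=0$, for which $\Psi=1$, disposes of $n^\gamma\le t\le n^{1-\gamma}$.

Divide $[n^{1-\gamma},n^{1+\gamma}]\times[0,n]$ into $O(n^{4\gamma})$ rectangles with sides at most $n^{1-\gamma}/2$ and $n^{1-2\gamma}/2$. Any two points $(t,k),(t',l)$ in one rectangle have $\tau\le n^{1-\gamma}$. If $\Psi>n^{-2}$ at both, then for large $n$, (A.15) forces $\tau<n^\gamma$. This gives $|t-t'|<n^\gamma$ and $|k-l|<n^{2\gamma}$.

Hence $\{\Psi>n^{-2}\}$ has measure $O(n^{7\gamma-1/2})$ under the product of Lebesgue measure and the law of $k$. The rest of the integral in (A.13) is therefore
$$O(n^{8\gamma-3/2}+n^{-2}\log n)=O(n^{-1-\gamma}).\qquad∎$$

### Proof of Theorem 3

In the balanced model, $a=1$ and $h$ is radial. Use $\nu$ with $g_1=h_1$ and $g_2=h_2$. For even $n$, $1\le r\le2$ and $1\le H\le\log n$, put
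$$\varphi=1_r*\big(\eta_{1/(H\sqrt n)}-\eta_{1/\sqrt n}\big).$$
This function is smooth, radial and bounded by one. It has integral zero and is supported in $||s|-r|\le n^{-1/2}$. Write $\varphi(s)/h(s)=\chi(|s|^2)$. The total variation of $\chi$ is bounded uniformly in $n,r,H$, because the radial profile of $1_r*\eta_\epsilon$ varies only on an interval of length $2\epsilon$, with derivative $O(1/\epsilon)$.

Since $Q_n'/F'$ is uniformly Lipschitz on $[1/2,5]$,
$$\int\chi\,dQ_n=\int\varphi(s)\,(Q_n'/F')(|s|^2)\,ds=O(n^{-1}).$$
Integration by parts, with (A.8) and (A.11), now gives
$$|\nu(\varphi)|\le C(\mathcal E_n+n^{-1}). \tag{A.16}$$

We next evaluate $\nu(\varphi)$. By (A.2), it equals $\sum_{\xi\ne0}\hat\varphi(\sqrt n\xi^*)\bar w_n(\xi)$, where $\bar w_n(\xi)=n^{-1/2}\sum_Ah_1(U)w_A(\xi)$. Observe that
$$A\,\xi\cdot B/n=U\,\xi\cdot V+A\,\xi\cdot q+\xi\cdot B/2-n\,\xi\cdot q/2 .$$
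The two middle terms define a character of $(A,B)$ modulo $2(D+1)$. It is trivial exactly when $\xi$ lies in the full-rank lattice
$$\Xi=\{\xi\in2\mathbb Z^D:\ \xi\cdot q\in\mathbb Z\}.$$
On $\Xi$, the last term is also an integer. Splitting into residue classes and comparing each Riemann sum with its integral gives
$$\bar w_n(\xi)=w(\xi)+O(|\xi|/\sqrt n),\qquad w(\xi)=1_\Xi(\xi)\,\{1+\pi^2\xi^\top\operatorname{Cov}(V)\xi\}^{-1/2}.$$

The large-argument expansion of $J_{D/2}$ then yields, uniformly in $r$ and $H$,
$$\nu(\varphi)=\pi^{-1}r^{(D-1)/2}n^{-(D+1)/4}\{\Sigma_H(r\sqrt n)+o(1)\}, \tag{A.17}$$
where
$$\Sigma_H(R)=\sum_{\xi\ne0}\frac{w(\xi)\{\hat\eta(\xi^*/H)-\hat\eta(\xi^*)\}}{|\xi^*|^{(D+1)/2}}\cos\Big(2\pi R|\xi^*|-\frac{(D+1)\pi}4\Big).$$

**The cases $D=1,2$.** Fix $0\ne\xi_0\in\Xi$, and fix $H$ with $\hat\eta(\xi_0^*/H)>\hat\eta(\xi_0^*)$. The series converges absolutely, and the total coefficient at frequency $|\xi_0^*|$ is positive. Multiply $\Sigma_H(r\sqrt n)$ by the cosine of that frequency and integrate over $r\in[1,2]$. The result has a positive limit. Thus $\sup_r|\Sigma_H(r\sqrt n)|\ge c$ for large $n$, and (A.16)–(A.17) prove part 1.

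**The case $D=3$.** We align the phases, as in the classical omega theorems (Hardy, 1916). There are $m=O(H^3)$ vectors with $|\xi^*|\le H$. Dirichlet's simultaneous approximation theorem gives $R=je^H$, with $1\le j\le6^m$, such that every corresponding $R|\xi^*|$ is within $1/6$ of an integer. Their cosines in $\Sigma_H(R)$ are all at most $-1/2$.

On $\Xi\setminus\{0\}$, we have $w(\xi)|\xi^*|^{-2}\asymp|\xi|^{-3}$. So the terms containing $\hat\eta(\xi^*)$, and those with $|\xi^*|>H$, contribute $O(1)$. Since $\hat\eta\ge0$ and $\hat\eta(0)=1$,
$$-\Sigma_H(R)\ge c\sum_{\xi\in\Xi,\ 0<|\xi|\le cH}|\xi|^{-3}-C\ge c\log H-C .$$
Let $n$ be the largest even integer not exceeding $R^2$, and put $r=R/\sqrt n$. For large $H$, we have $r\in[1,2]$ and $H\le\log n\le CH^3$. Letting $H\to\infty$ in (A.16)–(A.17) proves part 2. ∎

### Proof of Theorem 4

Put $m_4=\mathrm E\|u\|^4$, $n_4=\mathrm E\|v\|^4$ and $\hat\Sigma=n^{-1}\sum_i(u_i-\bar u)\otimes(u_i-\bar u)$. Expanding the square gives
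$$\mathrm E(T_{n,G}^2\mid x_1,\dots,x_n)=N_1^2(\operatorname{tr}\hat\Sigma)^2+2N_2\operatorname{tr}\hat\Sigma^2+\frac{n_4-N_1^2-2N_2}{n^2}\sum_i\|u_i-\bar u\|^4 .$$
We have $\mathrm E\hat\Sigma=(1-1/n)\mathrm E(u\otimes u)$, and $\bar u\otimes\bar u=O(1/n)$ in $L^2$. Therefore
$$\mathrm E(\operatorname{tr}\hat\Sigma)^2=M_1^2+\frac{m_4-3M_1^2}n+o(n^{-1}),\qquad\mathrm E\operatorname{tr}\hat\Sigma^2=M_2+\frac{m_4-3M_2}n+o(n^{-1}).$$
By Lemma 1, $\mathrm ET_n^2=\mathrm ET_{n,G}^2+2M_1^2N_1^2/n+o(n^{-1})$. Hence
$$n(\mathrm ET_n^2-\mathrm E\tilde T^2)\to m_4n_4-M_1^2N_1^2-6M_2N_2 .$$

Suppose $G=0$, so that $\Delta_n=O(n^{-1-\gamma})$. Every moment of $T_n$ is bounded in $n$. Splitting $\int2z\{F(z)-F_n(z)\}\,dz$ at $|z|=n^{\gamma/4}$ shows that the limit above is zero. This contradicts (1).

Finally, replace $P_x$ by $(1-\varepsilon)\delta_{x_0}+\varepsilon P_x$, where $x_0$ is a support point. Then $m_4\ge c\varepsilon$, while $M_2\le M_1^2=O(\varepsilon^2)$. So (1) holds for small $\varepsilon$. ∎

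### Proof of Theorem 5

By (A.1), $\hat M_\ell=\operatorname{tr}\hat\Sigma^\ell+O(1/n)$. In the balanced model, $\operatorname{tr}\hat\Sigma^\ell$ is a symmetric polynomial in the relative frequencies of the support points. Its gradient along the simplex therefore vanishes at the uniform distribution. The same holds for $\hat N_\ell$.

With probability $1-O(n^{-2})$, all relative frequencies are within $n^{-1/2}\log n$ of their means. On this event,
$$(\hat\beta_0,\hat\beta_1,\hat d)=(0,\lambda,2)+O(n^{-1}\log^2n).$$
The law of $\beta_1\chi_d^2$ is locally Lipschitz in $(\beta_1,d)$ in total variation, and $\lambda\chi_2^2$ has a bounded density. Thus $\hat p=1-F(T_n)+O(n^{-1}\log^2n)$ on the event.

Up to $O(n^{-1}\log^2n)$, the supremum in the theorem therefore lies between $\mathcal E_n$, taken with $Q_n=F$, and $\Delta_n$. Theorems 1 and 3 finish the proof. ∎

### Proof of Theorem 6

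Let $x$ be a uniform sign. Let $y$ equal each standard basis vector $e_j$ of $\mathbb R^D$ with probability $2/(2D+1)$, and equal $-2\sum_je_j$ otherwise. On these finite spaces, take $K(x,x')=2+xx'$ and $L(y,y')=3+y\cdot y'$. Both supports are affinely independent, so both kernels are characteristic.

Both variables have mean zero, and hence $n\tilde T_n=|\sum_ix_iy_i|^2$ is an integer. It is at most $n$ with probability bounded away from zero. This gives an atom of mass at least $c/n$.

Now let $D=4$. Differences of possible values of $xy$ generate $\mathbb Z^4$. By the local limit theorem, $\sum_ix_iy_i$ equals each integer point of norm at most $\sqrt n$ with probability at least $cn^{-2}$.

Let $\Pi$ be the product of the odd primes up to $(\log n)/2$, so that $\Pi\le n^{0.7}$. Choose an odd multiple $m$ of $\Pi$ in $[n/3,n]$. By Jacobi's four-square theorem and Mertens' product formula, the number of integer points with squared norm $m$ is
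$$8\sum_{k\mid m}k\ge8m\prod_{p\mid\Pi}(1+1/p)\ge cn\log\log n .$$
Thus $P(\tilde T_n=m/n)\ge cn^{-1}\log\log n$. ∎

## References

Bentkus, V. and Götze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probability Theory and Related Fields*, 109, 367–416.

Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Annals of Probability*, 27, 454–521.

*Berry–Esseen bounds for degenerate U-statistics* (2026). arXiv:2612.30656.

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Decrouez, G. and Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli*, 19. arXiv:1309.7752.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 898–902.

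Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Mathematica*, 77, 1–125.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 290–308.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 50, 333–355.

Götze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. *Annals of Probability*, 42, 354–397.

Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B. and Smola, A. (2007). A kernel statistical test of independence. *Advances in Neural Information Processing Systems*, 20.

Hardy, G. H. (1916). On Dirichlet's divisor problem. *Proceedings of the London Mathematical Society*, 15, 1–25.

Huang, K. H. and Orbanz, P. (2024). Slow rates of approximation of U-statistics and V-statistics by quadratic forms of Gaussians. arXiv:2406.12437.

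Yarnold, J. K. (1972). Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. *Annals of Mathematical Statistics*, 43, 1566–1580.

Zhang, J.-T. (2005). Approximate and asymptotic distributions of chi-squared-type mixtures with applications. *Journal of the American Statistical Association*, 100, 273–285.

Zhang, J.-T. and Zhu, T. (2023). A fast and accurate kernel-based independence test with applications to high-dimensional and functional data. arXiv:2301.00967.
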